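# Integrating log-concave Langevin diffusions uniformly in the stiffness by using the proximal sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Langevin methods for Bayesian imaging take time steps far beyond the Euler stability limit. We ask whether a Markov chain can take such steps and still follow the diffusion. We prove that the proximal sampler, with exact conditional draws, does so for every log-concave density on $\mathbb R^d$, with universal constants. No smoothness is assumed, and hard constraints are allowed. Let $\mathcal I$ and $\mathrm{KL}$ be the relative Fisher information and relative entropy of the initial law. With steps of length at most $\delta$, the Wasserstein error is at most $\delta\sqrt{\mathcal I}$ and the root mean square pathwise error is at most $2\sqrt{d\delta}+\delta\sqrt{\mathcal I}$, uniformly in time. With $N$ steps on a Chebyshev mesh, the total variation error at any prescribed time $T$ is at most $\sqrt{\mathrm{KL}}/N$. These three bounds are sharp for the scheme, up to constants. For potentials with $L$-Lipschitz gradient and a warm initial law, it follows that the law at time $T$ can be sampled to accuracy $\varepsilon$ with $\widetilde O\big(d^{1/4}(\sqrt{LT/\varepsilon}+1/\varepsilon)\big)$ first-order evaluations in expectation.

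## 1 Introduction

Deblurring, tomography and spectral unmixing all ask for an image that the data do not determine. The Bayesian approach describes the remaining uncertainty by a posterior distribution. This distribution is typically high-dimensional, badly conditioned and non-smooth, but it is often log-concave. Proximal Markov chain Monte Carlo (MCMC) methods [1, 2] compute with it by discretising a Langevin diffusion.

The main obstacle is stiffness. If the gradient of the potential has Lipschitz constant $L$, the Euler scheme needs about $LT$ steps to reach time $T$. Vargas, Pereyra and Zygalakis [3] replaced it by the stabilised scheme SK-ROCK [4], which buys a step of order $s^2/L$ with $s$ gradient evaluations. They observed large gains in imaging experiments, proved acceleration for Gaussian targets at moderate accuracy, and asked for Wasserstein and total variation bounds for other log-concave models. A more basic question lies behind theirs. Can any scheme whose steps are much longer than $1/L$ approximate a non-Gaussian Langevin diffusion with an error that does not grow with $L$?

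For convex gradient flows, the implicit Euler method has this property [5]. With noise it does not, because unresolved fluctuations in stiff directions exert an entropic force on the slow directions [6, 7].

This paper answers the question positively for all log-concave targets. The scheme is an implicit step in which minimisation is replaced by sampling. This Markov chain is already known as the proximal sampler [8, 9, 10], and has been studied as a way of reaching equilibrium. We show that it also reproduces the transient behaviour of the diffusion, with order one in law and order one half pathwise. The error bounds involve no Lipschitz constant, no strong convexity constant, no geometry of the constraint set and no growth in time.

One consequence is that the diffusion can be fast-forwarded: for smooth convex potentials, its law at time $T$ can be sampled at a cost that grows like $\sqrt{LT}$, up to logarithms. If a higher power of the dimension is accepted, the cost grows only polylogarithmically in $LT$. Our positive results concern the proximal sampler, not SK-ROCK itself.

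Section 2 fixes notation and reviews earlier error bounds. Section 3 presents the scheme and states the results. Section 4 gives two examples, which show that the bounds are sharp and that schemes based on a fixed number of proximal mappings cannot satisfy them. Section 5 concludes, and the proofs of the main results are in Appendices A–C.

## 2 Problem statement

### 2.1 Log-concave models for imaging inverse problems

We consider a posterior density $\pi\propto e^{-U}$ on $\mathbb R^d$. In imaging, $U=f+g$, where $f$ is a data-fidelity term and $g$ may contain total variation, an $\ell_1$ norm or the indicator of a convex set. We only need the following assumption.

**(H)** $U:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, and $0<\int e^{-U}<\infty$.

For a probability measure $\mu=\rho\pi$ we write

$$\mathrm{KL}(\mu|\pi)=\int\rho\log\rho\,d\pi,\qquad \chi^2(\mu|\pi)=\int\rho^2d\pi-1,\qquad \mathcal I(\mu|\pi)=4\int|\nabla\sqrt\rho|^2d\pi .$$

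The Fisher information $\mathcal I$ is infinite unless $\sqrt\rho$ lies in $H^1(\pi)$, the Sobolev closure of $C_c^\infty(\mathbb R^d)$. We put $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The Wasserstein distance $W_2$ is the infimum of $\|Z-Z'\|_2$ over couplings, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $C,c_0$ denote positive universal constants. Since $\pi$ is the target, we write $\varpi=3.14\ldots$

### 2.2 Bayesian computation with Langevin diffusions

#### 2.2.1 Langevin and proximal MCMC methods

The Langevin diffusion of $\pi$ is

$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t . \tag{2.1}$$

We write $\mu P_t$ for the law of $X_t$ when $X_0\sim\mu$. For non-smooth $U$, the gradient is replaced by the subdifferential. Cépa [11] proved that the resulting equation has a unique solution from every point of the closure of $\operatorname{dom}U$, also with an additional Lipschitz drift. This solution is the limit in law, as $\lambda\to0$, of the diffusions associated with the Moreau–Yosida envelopes

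$$U^\lambda(x)=\min_z\Big\{U(z)+\frac{|z-x|^2}{2\lambda}\Big\}.$$

For the indicator of a convex body, it is reflected Brownian motion.

The minimiser above is $\operatorname{prox}_U^\lambda(x)$, and $\nabla U^\lambda(x)=(x-\operatorname{prox}^\lambda_U(x))/\lambda$. MYULA [2] and proximal SK-ROCK [3] apply this smoothing to $g$ and then discretise explicitly. The method of Klatzer et al. [12] uses the implicit midpoint rule.

#### 2.2.2 Limitations of existing error bounds and recent improvements

The error bounds that we know for these schemes depend on the potential. The midpoint rule contracts at an accelerated rate, but its bias bound for non-Gaussian targets grows with $L$ [12, Theorem 3.3]. Eisenmann et al. [13] prove strong convergence of the implicit Euler method under growth conditions on the subdifferential. Lehec [14] bounds the error of the projected Langevin algorithm in terms that include a Lipschitz constant and the distance from the starting point to the boundary. Section 4.2 shows that some such dependence is unavoidable for these schemes.

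The closest uniform result concerns the Jordan–Kinderlehrer–Otto scheme. Ambrosio, Gigli and Savaré [15, Chapter 4] bound its Wasserstein error by a multiple of $\delta\sqrt{\mathcal I(\mu|\pi)}$, extending Rulla's Hilbert space estimate [5]. Each step of that scheme is a minimisation over probability measures. It is not a Markov kernel that can be applied to a single sample.

For the proximal sampler, Chen, Chewi, Salim and Wibisono [10] proved rates of convergence to equilibrium by writing a step as a forward and a backward heat flow. Wibisono [16] studied the decay of Fisher information along these flows. That the chain recovers (2.1) as the step tends to zero, for a fixed smooth potential, is also well known; see, for example, [17]. More recently, samplers with square-root dependence on the condition number from a warm start were obtained in [17, 18]. These target the equilibrium, and we use them as subroutines.

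## 3 Proposed integration method

### 3.1 The proximal sampler as a time-stepping scheme

For $\delta>0$ and $y\in\mathbb R^d$, define the probability density

$$q_{\delta,y}(x)\propto\exp\Big(-U(x)-\frac{|x-y|^2}{2\delta}\Big).$$

Its mode is the implicit Euler point $\operatorname{prox}_U^\delta(y)$.

> **Algorithm 1.** Fix a mesh $0=t_0<\dots<t_N=T$, set $\delta_k=t_k-t_{k-1}$, and draw $\hat X_0\sim\mu$. For $k=1,\dots,N$:
>
> 1. draw $y_k\sim\mathcal N(\hat X_{k-1},\delta_k\mathbb I_d)$;
> 2. draw $\hat X_k\sim q_{\delta_k,y_k}$.

We denote the law of $\hat X_k$ by $Q_k$. Each step preserves $\pi$.

To compare the algorithm with (2.1), we place both in one family of diffusions. Let $\pi_a=\pi*\mathcal N(0,2a\mathbb I_d)=e^{-U_a}$. A *schedule* is a continuous, piecewise linear function $\alpha:[0,T]\to[0,\infty)$ with $\alpha(0)=0$ and $|\dot\alpha|\le1$. When $\nabla U$ is Lipschitz, consider

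$$dY_t=-(1-\dot\alpha(t))\,\nabla U_{\alpha(t)}(Y_t)\,dt+\sqrt2\,dW_t,\qquad Y_0=X_0 . \tag{3.1}$$

Equations of this type are familiar from generative diffusion models [19].

The schedule $\alpha=0$ gives (2.1). The *sawtooth* schedule $\alpha(t)=\min_k|t-t_k|$ gives Algorithm 1, in the representation of [10]. Indeed, on the first half of $[t_{k-1},t_k]$ the drift vanishes, which is step 1. On the second half, (3.1) is the Doob transform of $\sqrt2W$ by the space-time harmonic function $\pi_{t_k-t}$. Its endpoint therefore has law $q_{\delta_k,y_k}$. We call $\hat X_k=Y_{t_k}$ the *synchronous coupling*.

### 3.2 Error analysis

Our main result is the following.

**Theorem 3.1.** *Assume (H), and let $\delta=\max_k\delta_k$.*

*(i) For every $k$,*

$$W_2(Q_k,\mu P_{t_k})\le\delta\sqrt{\mathcal I(\mu|\pi)} .$$

*(ii) The chain and the diffusion admit a coupling such that*

$$\max_k\|\hat X_k-X_{t_k}\|_2\le2\sqrt{d\delta}+\delta\sqrt{\mathcal I(\mu|\pi)} .$$

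*If $\nabla U$ is Lipschitz, the synchronous coupling has this property.*

*(iii) On the Chebyshev mesh $t_k=T\sin^2(k\varpi/2N)$,*

$$\mathrm{TV}(Q_N,\mu P_T)\le\frac{\sqrt{\mathrm{KL}(\mu|\pi)}}{N}.$$

*With equal steps, the same distance is at most $\sqrt{\mathrm{KL}(\mu|\pi)/N}$.*

At stationarity, (ii) gives a root mean square error per pixel of at most $2\sqrt\delta$, however long the chain is run. If $\mathrm{KL}(\mu|\pi)\le1$, then (iii) gives one per cent accuracy in one hundred steps, for every potential, dimension and horizon.

The proof differentiates the solution of (3.1) along the schedules $\theta\alpha$, $0\le\theta\le1$. The derivative contains third derivatives of $U_a$, which have no useful uniform bound. After time reversal they combine into a martingale involving only the Hessian. The martingale is then controlled by the contraction that this same Hessian causes. It also has conditional mean zero given the endpoint, which explains why the order in law is twice the pathwise order. This use of a backward martingale is in the spirit of Lyons and Zheng [20].

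The same argument shows that smoothing by the heat flow changes the trajectories very little. This matters because $\nabla U_a$ is $1/(2a)$-Lipschitz whatever the stiffness of $U$.

**Proposition 3.2.** *Assume (H) and that $\nabla U$ is Lipschitz. For $a>0$, let $Y$ solve (3.1) with $\alpha(t)=\min(t,a)$, so that after time $a$ it is the Langevin diffusion of $\pi_a$. Then*

$$\sup_{t\ge0}\|Y_t-X_t\|_2\le4\sqrt{da}+3a\sqrt{\mathcal I(\mu|\pi)} .$$

Imaging chains are often started from a fixed image, for which $\mathrm{KL}$ and $\mathcal I$ are infinite. A graded mesh handles this case at a logarithmic price.

**Theorem 3.3.** *Assume (H) and that $\nabla U$ is $L$-Lipschitz. Let $\mu$ be the point mass at a point within distance $R$ of a minimiser of $U$. For $\eta\in(0,1]$ set*

$$\Lambda=R+\sqrt{dT},\qquad \ell=\log\frac{2(1+LT)}\eta,\qquad N=1+\lceil\ell/\eta\rceil ,$$

*and use the mesh $t_0=0$, $t_k=T/\cosh^2(\eta(N-k))$ for $1\le k\le N$. Then*

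$$W_2(Q_N,\mu P_T)\le C\eta\sqrt\ell\,\Lambda,\qquad \mathrm{TV}(Q_N,\mu P_T)\le C\eta\sqrt{\ell/T}\,\Lambda .$$

*Under the synchronous coupling, $\max_k\|\hat X_k-X_{t_k}\|_2\le C(\sqrt{\eta dT}+\eta\sqrt\ell\,\Lambda)$.*

Only the stiff part of the potential needs to be convex.

**Theorem 3.4.** *Let $U=U^{\rm c}+\phi$, where $U^{\rm c}$ satisfies (H), and $\phi$ is bounded below and has a $\beta$-Lipschitz gradient. If $\beta\delta\le1/2$, the bounds of Theorem 3.1 hold after multiplying their right-hand sides by $e^{8\beta T}$.*

### 3.3 Computational complexity

Step 2 of Algorithm 1 is an equilibrium sampling problem with condition number at most $1+L\delta_k$. Since

$$\sum_{k=1}^N\sqrt{1+L\delta_k}\le N+\sqrt{NLT}, \tag{3.2}$$

an accelerated equilibrium sampler yields an accelerated integrator. Below, an evaluation returns $U$ and $\nabla U$ at one point. The notation $\widetilde O$ hides powers of the logarithms of $d$, $2+LT$, $1/\varepsilon$ and $D$.

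**Theorem 3.5.** *Assume (H) and that $\nabla U$ is $L$-Lipschitz, and let $0<\varepsilon<1/2$. One can produce a sample within total variation distance $\varepsilon$ of $\mu P_T$ with the following expected numbers of evaluations.*

*(a) Given a draw from $\mu$, where $\chi^2(\mu|\pi)\le1$:*

$$\widetilde O\Big(d^{1/4}\big(\sqrt{LT/\varepsilon}+1/\varepsilon\big)\Big).$$

*(b) If $\mu$ is a point mass within a known distance $R$ of a minimiser, and $D=d+R^2/T$:*

$$\widetilde O\Big(d^{3/4}\big(D^{1/4}\sqrt{LT/\varepsilon}+\sqrt D/\varepsilon\big)\Big).$$

*(c) In the setting of (b), alternatively, $\widetilde O(d^{C}\sqrt D/\varepsilon)$.*

Thus the square-root dependence on stiffness that stabilised methods have for linear equations is attainable for all potentials covered by the theorem, at a price in dimension and accuracy. The prefactors $d^{1/4}$, $d^{3/4}$ and $d^C$ come entirely from the equilibrium samplers.

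## 4 Illustrative examples

### 4.1 Gaussian distributions

Let $U(x)=\gamma|x|^2/2$ and $\mu=\mathcal N(m,\mathbb I_d/\gamma)$, so that $\mathcal I=\gamma^2|m|^2$ and $\mathrm{KL}=\gamma|m|^2/2$. Both $Q_N$ and $\mu P_T$ are Gaussian with covariance $\mathbb I_d/\gamma$. Their means are $m\prod_k(1+\gamma\delta_k)^{-1}$ and $me^{-\gamma T}$.

- **Wasserstein error.** One step with $\gamma\delta=1$ gives $W_2=(1/2-1/e)\,\delta\sqrt{\mathcal I}$.
- **Pathwise error.** If also $m=0$, then $\|\hat X_1-\hat X_0\|_2^2=d\delta$, while $\|X_\delta-X_0\|_2^2=2(1-1/e)d\delta$. By the triangle inequality, every coupling has $\max_{k\le1}\|\hat X_k-X_{t_k}\|_2\ge0.06\sqrt{d\delta}$.
- **Total variation error.** Take $\gamma=1/T$ and any mesh. Since $\log(1+z)\le z-z^2/4$ on $[0,1]$, we have $\prod_k(1+\gamma\delta_k)^{-1}\ge e^{-1}(1+1/(4N))$. Hence $\mathrm{TV}\ge c_0\min\{1,\sqrt{\mathrm{KL}}/N\}$.

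So (i), (ii) and the Chebyshev bound in Theorem 3.1 are sharp up to constants. No other mesh improves the order in (iii).

### 4.2 Uniform distributions on thin triangles

Call a method *proximal* if it accesses $U$ through a fixed finite number of evaluations of $\operatorname{prox}_U^{\lambda_j}$, with fixed $\lambda_j>0$. We require that, for each value of the random seed, its query points and output depend continuously on the initial point and the earlier answers. With $f=0$ and fixed parameters, this covers MYULA, proximal SK-ROCK, and the implicit Euler and midpoint methods.

**Proposition 4.1.** *For every proximal method there are a triangle in $\mathbb R^2$, with uniform law $\pi$, and an initial law with $\mathrm{KL}(\mu|\pi)\le2$, such that the law of the output is at distance at least $1/7$ from $\mu P_1$ in both $W_2$ and total variation.*

*Proof.* For $0<r\le1$, let

$$K_r^+=\{0\le x_1\le1,\ 0\le x_2\le rx_1\},$$

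and let $K_r^-$ be its image under $x_1\mapsto1-x_1$. Under the uniform laws, $x_1$ has means $2/3$ and $1/3$, and variance $1/18$.

Start with $x_1$ uniform on $[1/3,2/3]$ and $x_2$ uniform on the corresponding vertical section. Then $d\mu/d\pi\le9/2$, so $\mathrm{KL}\le2$ and $\chi^2\le7/2$. A planar convex set of diameter at most $\sqrt2$ has Neumann spectral gap at least $\varpi^2/2$ [21]. At time $1$, the mean of $x_1$ is therefore within $e^{-\varpi^2/2}\sqrt{7/36}<0.01$ of its equilibrium value.

The proximal mappings are projections onto $K_r^\pm$. As $r\to0$, both converge locally uniformly to the projection onto $[0,1]\times\{0\}$, and the initial laws have a common limit. Hence the two output laws have a common weak limit.

Test against $x_1$ clipped to $[0,1]$, which is a $1$-Lipschitz function with values in $[0,1]$. Its two exact expectations differ by more than $1/3-0.02>2/7$. For small $r$, one of the two errors exceeds $1/7$. ∎

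The triangles collapse to the same segment, but their entropic forces point in opposite directions. The conditional draws of Algorithm 1 retain this information. On the Chebyshev mesh, its total variation error in these examples is at most $\sqrt2/N$ for every $r$.

## 5 Discussion and conclusion

The proximal sampler plays the role for log-concave Langevin diffusions that the implicit Euler method plays for convex gradient flows. Its error is controlled by the mesh, the initial law and, pathwise, the dimension, regardless of the stiffness. Simulating the dynamics thereby reduces to a number of equilibrium sampling problems that is independent of $L$, or logarithmic in $L$ from a fixed starting point.

We do not claim that the evaluation counts in Theorem 3.5 are optimal, and we have not tested the resulting algorithms on images. An accurate conditional draw is generally more expensive than a proximal mapping. Proposition 3.2 suggests another route, which is to apply an explicit scheme to the heat-smoothed potential, whose gradient is given by a posterior-mean denoiser. Controlling the discretisation error of SK-ROCK on that potential is a natural next step.

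## Appendix A. Dependence of the path on the schedule

Call $U$ *regular* if it satisfies (H), is smooth, and has bounded derivatives of every order at least two. Call $\mu=\rho\pi$ *regular* if $\rho$ is a positive constant plus a non-negative function in $C_c^\infty$. Throughout this appendix both are regular.

### A.1 Preliminaries

Write $b_a=\nabla U_a$ and $H_a=\nabla^2U_a$. For $a>0$ and $\xi\sim q_{2a,y}$, differentiating the convolution gives

$$\begin{aligned}b_a(y)&=\frac{y-\mathbb E\xi}{2a}=\mathbb E\nabla U(\xi),\\ H_a(y)&=\frac{\mathbb I_d}{2a}-\frac{\operatorname{Cov}\xi}{4a^2}=\mathbb E\nabla^2U(\xi)-\operatorname{Cov}\nabla U(\xi).\end{aligned} \tag{A.1}$$

Convolution preserves log-concavity, and $\partial_a\pi_a=\Delta\pi_a$. Therefore

$$0\preceq H_a\preceq\frac{\mathbb I_d}{2a},\qquad \partial_ab_a=\Delta b_a-2H_ab_a . \tag{A.2}$$

By (H), $U$ grows at least linearly. Thus $\pi$ is a Schwartz function, and $b_a(y)$ is jointly smooth up to $a=0$.

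For $a$ in a bounded interval, all spatial derivatives of $b_a$ of order at least one are bounded. Indeed, each is a finite sum of joint cumulants of derivatives of $U$ under $q_{2a,y}$. The first-order cumulant is the mean of a bounded function. The others involve centred moments of Lipschitz functions of a uniformly log-concave vector. These bounds, and the exponential tails of $\pi_a$, justify the differentiations and integrations by parts below.

Fix a schedule $\alpha$. For $\theta\in[0,1]$, let $Y=Y^\theta$ solve (3.1) with schedule $a=\theta\alpha$, using the same $X_0$ and $W$ for every $\theta$. Put

$$c=1-\dot a,\qquad \hat c=1+\dot a .$$

Then $c+\hat c=2$, $c\ge1-\theta$ and $c\hat c\ge1-\theta^2$. We abbreviate $b=b_{a(t)}$ and $H=H_{a(t)}$, evaluated at $Y_t$ when appropriate. The generator of $Y$ is $\mathcal L=\Delta-c\,b\cdot\nabla$.

**Lemma A.1.** *The density of $Y_t$ is $p_t=\rho_t\pi_{a(t)}$, where $v_t=\nabla\log\rho_t$ is bounded and has bounded spatial derivatives. The functions $h(t)=\mathrm{KL}(p_t|\pi_{a(t)})$ and $\mathcal I(t)=\mathbb E|v_t(Y_t)|^2$ satisfy*

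$$\dot h=-\mathcal I,\qquad -\dot{\mathcal I}\ge2\hat c\,\mathbb E\langle v,Hv\rangle\ge0 . \tag{A.3}$$

*Proof.* Let $\rho_t$ solve $\partial_t\rho_t=\Delta\rho_t-\hat c\,b\cdot\nabla\rho_t$ with $\rho_0=\rho$. This is a Kolmogorov equation whose drift has bounded derivatives. By its probabilistic representation, $\rho_t$ is bounded between positive constants and has bounded spatial derivatives. Substitution shows that $\rho_t\pi_{a(t)}$ solves the Fokker–Planck equation of $Y$, so it is the density of $Y_t$.

Set $\hat{\mathcal L}=\Delta+(2v-\hat cb)\cdot\nabla$. Since $\nabla\log p_t=v-b$, integration by parts gives $\mathbb E(\mathcal L+\hat{\mathcal L})F(Y_t)=0$. Hence

$$\frac d{dt}\mathbb EF_t(Y_t)=\mathbb E(\partial_t-\hat{\mathcal L})F_t(Y_t).$$

The equation for $\rho_t$ yields

$$(\partial_t-\hat{\mathcal L})\log\rho_t=-|v|^2,\qquad(\partial_t-\hat{\mathcal L})v=-\hat cHv .$$

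The second identity gives $(\partial_t-\hat{\mathcal L})|v|^2=-2\hat c\langle v,Hv\rangle-2\|\nabla v\|_{\rm F}^2$. Taking expectations proves (A.3). ∎

The drift is Lipschitz and the density is smooth, so the time-reversal theorem of Haussmann and Pardoux [22] applies. The process $\hat Y_s=Y_{T-s}$ satisfies

$$d\hat Y_s=(2v-\hat cb)\,ds+\sqrt2\,d\hat W_s . \tag{A.4}$$

Here the coefficients are evaluated at $t=T-s$, and $\hat W$ is a Brownian motion in the filtration of $\hat Y$.

Let $J_t=\partial Y_T/\partial Y_t$ be the Jacobian of the flow. It solves $\dot J_t=cJ_tH$ with $J_T=\mathbb I_d$. It depends only on the path after time $t$, so it is adapted to the reversed filtration. From $\frac d{dt}JJ^\top=2cJHJ^\top$ we obtain

$$\|J_t\|_{\rm op}\le1,\qquad\int_0^T2c\,JHJ^\top dt\preceq\mathbb I_d . \tag{A.5}$$

### A.2 The variation formula

**Lemma A.2.** *For $0<\theta<1$,*

$$\partial_\theta Y_T=\alpha(T)\,b_{a(T)}(Y_T)+S+M,$$

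*where*

$$S=2\int_0^T\alpha JHv\,dt,\qquad M=\sqrt2\int_0^T(\alpha JH)\big|_{t=T-s}\,d\hat W_s .$$

*Moreover $\mathbb E[M\mid Y_T]=0$ and, with $\bar\alpha=\max\alpha$,*

$$\|M\|_2^2\le\frac{d\bar\alpha}{2\theta(1-\theta)},\qquad\|S\|_2^2\le\frac1{1-\theta^2}\int_0^T\alpha^2(-\dot{\mathcal I})\,dt . \tag{A.6}$$

*Proof.* The noise is additive, so $Z_t=\partial_\theta Y_t$ exists pathwise and solves

$$\dot Z=-cHZ+\dot\alpha b-c\alpha\,\partial_ab,\qquad Z_0=0 .$$

Consequently

$$Z_T=\int_0^TJ(\dot\alpha b-c\alpha\,\partial_ab)\,dt . \tag{A.7}$$

Apply Itô's formula in the reversed time $s$ to $G=\alpha Jb$, using (A.4). Dots still denote derivatives in $t$. The martingale part is $\sqrt2\,\alpha JH\,d\hat W$, and the drift is

$$-\dot\alpha Jb-c\alpha JHb+\alpha J\big[-\dot a\,\partial_ab+\Delta b+H(2v-\hat cb)\big].$$

By $c+\hat c=2$ and (A.2), this equals

$$-J(\dot\alpha b-c\alpha\,\partial_ab)+2\alpha JHv .$$

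Integrate over $s\in[0,T]$, and use (A.7) and $\alpha(0)=0$. This gives $-\alpha(T)b_{a(T)}(Y_T)=-Z_T+S+M$, which is the stated formula. The integrand of $M$ is bounded and adapted, and $Y_T=\hat Y_0$, so $\mathbb E[M\mid Y_T]=0$.

By (A.2), $2\alpha^2H^2\preceq(\bar\alpha/\theta)H$. Itô's isometry and (A.5) give

$$\|M\|_2^2\le\frac{\bar\alpha}\theta\,\mathbb E\int_0^T\operatorname{tr}(JHJ^\top)\,dt\le\frac{d\bar\alpha}{2\theta(1-\theta)} .$$

For every unit vector $e$, Cauchy–Schwarz gives the pathwise bound

$$\langle e,S\rangle^2\le\Big(\int_0^T2c\,\langle e,JHJ^\top e\rangle\,dt\Big)\Big(\int_0^T\frac{2\alpha^2}c\langle v,Hv\rangle\,dt\Big).$$

The first factor is at most $1$ by (A.5). Take the supremum over $e$, then expectations, and apply (A.3) with $c\hat c\ge1-\theta^2$. ∎

### A.3 Error bounds for a general schedule

Define

$$\mathcal A=\sup_{0<\theta<1}\int_0^T\alpha^2(-\dot{\mathcal I})\,dt,\qquad\mathcal B=\sup_{0<\theta<1}\int_0^T\frac{\alpha^2}{T-t}(-\dot{\mathcal I})\,dt .$$

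**Proposition A.3.** *We have*

$$\|Y_T^1-X_T\|_2\le2.3\sqrt{d\bar\alpha}+1.6\sqrt{\mathcal A}+\sqrt{2d\alpha(T)}+\alpha(T)\sqrt{\mathcal I(\mu|\pi)} . \tag{A.8}$$

*If $\alpha(T)=0$, the laws of $Y^1_T$ and $X_T$ satisfy*

$$W_2\le1.6\sqrt{\mathcal A},\qquad\mathrm{TV}\le0.6\sqrt{\mathcal B}. \tag{A.9}$$

*Proof. Pathwise bound.* Integration by parts gives $\mathbb E|b|^2=\mathbb E\operatorname{tr}H+\mathbb E\langle b,v\rangle$. By (A.2) and (A.3), it follows that $\|b\|_2\le\sqrt{d/(2a)}+\sqrt{\mathcal I(\mu|\pi)}$ whenever $a>0$. Since $Y^0=X$, integrating Lemma A.2 over $\theta$ proves (A.8). The constants come from

$$\int_0^1\frac{d\theta}{\sqrt{2\theta(1-\theta)}}=\frac\varpi{\sqrt2},\qquad\int_0^1\frac{d\theta}{\sqrt{1-\theta^2}}=\frac\varpi2 .$$

*Wasserstein bound.* Let $\alpha(T)=0$. For $\varphi\in C_c^\infty$, the martingale drops out:

$$\frac d{d\theta}\mathbb E\varphi(Y_T)=\mathbb E\langle\nabla\varphi(Y_T),S\rangle . \tag{A.10}$$

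Thus the laws of $Y_T^\theta$ solve a continuity equation in $\theta$ with velocity $\mathbb E[S\mid Y_T]$. The Wasserstein distance between the ends of such a curve is at most the integral of the $L^2$ norm of its velocity [15, Theorem 8.3.1]. Now apply (A.6).

*Total variation bound.* Suppose also that $0\le\varphi\le1$. Put

$$\varphi_t(y)=\mathbb E[\varphi(Y_T)\mid Y_t=y],\qquad w=\nabla\varphi_t,\qquad \mathcal G(t)=\mathbb E|w(Y_t)|^2 .$$

Since $w(Y_t)=\mathbb E[J_t^\top\nabla\varphi(Y_T)\mid Y_t]$, the right-hand side of (A.10) equals $2\int_0^T\alpha\,\mathbb E\langle w,Hv\rangle\,dt$.

Differentiating $(\partial_t+\mathcal L)\varphi_t=0$ gives $(\partial_t+\mathcal L)w=cHw$. Hence $\dot{\mathcal G}\ge2c\,\mathbb E\langle w,Hw\rangle$. Itô's isometry gives $2\int_0^T\mathcal G\,dt\le\operatorname{Var}\varphi(Y_T)\le1/4$. Therefore

$$\int_0^T(T-t)\,2c\,\mathbb E\langle w,Hw\rangle\,dt\le\int_0^T(T-t)\dot{\mathcal G}\,dt\le\int_0^T\mathcal G\,dt\le\frac18 .$$

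Cauchy–Schwarz and (A.3) now give

$$\Big|\frac d{d\theta}\mathbb E\varphi(Y_T)\Big|^2\le\frac18\int_0^T\frac{2\alpha^2}{c(T-t)}\mathbb E\langle v,Hv\rangle\,dt\le\frac{\mathcal B}{8(1-\theta^2)} .$$

Integrate over $\theta$, take the supremum over $\varphi$, and use $\varpi/(2\sqrt8)<0.6$. ∎

## Appendix B. Explicit error bounds

### B.1 Proof of Theorem 3.1 and Proposition 3.2

**Regular data.** By (A.3), $\mathcal A\le\bar\alpha^2\mathcal I(\mu|\pi)$. The sawtooth has $\bar\alpha\le\delta/2$ and vanishes at every $t_k$. Applying Proposition A.3 with horizon $t_k$ proves (i) and (ii). Taking $\alpha(t)=\min(t,a)$ in (A.8) proves Proposition 3.2.

For (iii), suppose that $\alpha(t)\le\sigma\sqrt{t(T-t)}$. By (A.3),

$$\mathcal B\le\sigma^2\sup_\theta\int_0^Tt(-\dot{\mathcal I})\,dt\le\sigma^2\sup_\theta\int_0^T\mathcal I\,dt\le\sigma^2\,\mathrm{KL}(\mu|\pi).$$

Since $\sqrt{t(T-t)}$ is concave, it suffices to check the hypothesis at the peaks of the sawtooth.

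On the Chebyshev mesh, put $u=\varpi/(2N)$ and $\psi=(2k-1)u$. The $k$th peak has height $\frac T2\sin\psi\sin u$ and occurs at $t=\frac T2(1-\cos\psi\cos u)$. At that time $\sqrt{t(T-t)}\ge\frac T2\sin\psi$. So $\sigma=\varpi/(2N)$ is admissible, and $0.6\,\sigma<1/N$. For equal steps, $\sigma^2=1/(2N-1)$ is admissible. This proves (iii).

**General potentials.** Keep $\rho$ of the regular form. Convolve $U^\lambda$ with a smooth symmetric probability density supported in the ball of radius $\lambda^2$. The result is regular. It differs from $U^\lambda$ by at most $\lambda^3/2$, and its gradient differs by at most $\lambda$.

As $\lambda\to0$, the corresponding targets $\pi^{(\lambda)}$ converge to $\pi$ in total variation, by dominated convergence. The normalised measures $\rho\pi^{(\lambda)}$ converge to $\mu$ in total variation. Their relative entropies and Fisher informations converge because the integrands are bounded.

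Each density $q_{\delta,y}$ also converges in total variation, and hence so does the law of the whole chain. By monotonicity of the drift, mollification moves the diffusion by at most $\lambda T$. The diffusions therefore converge in law by [11].

Both $W_2$ and total variation are lower semicontinuous under weak convergence, which gives (i) and (iii). The couplings in (ii) are tight, and any weak limit satisfies the same bound.

If $\nabla U$ is Lipschitz, mollify $U$ directly instead. By (A.1), the fields $b_a$ then converge pointwise, with common Lipschitz and linear growth bounds. The solutions of (3.1) converge pathwise by Gronwall's inequality. Fatou's lemma gives the bounds for the synchronous coupling.

**General initial laws.** If $\mathcal I(\mu|\pi)<\infty$, choose $f_n\in C_c^\infty$ converging to $\sqrt\rho$ in $H^1(\pi)$, and take $\rho_n\propto f_n^2+1/n$. Then $\rho_n\pi\to\mu$ in total variation, and the limit superior of the Fisher informations is at most $\mathcal I(\mu|\pi)$.

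If $\mathrm{KL}(\mu|\pi)<\infty$, truncate $\rho$, approximate it boundedly almost everywhere by non-negative test functions, add a small constant and normalise. This gives convergence in total variation and of the entropies. In both cases, lower semicontinuity completes the proof. ∎

### B.2 Proof of Theorem 3.3

Translate the chosen minimiser to $0$. We may assume that $U$ is regular. Indeed, we can mollify it, subtract the small linear term that keeps $0$ a minimiser, and pass to the limit as above.

**Lemma B.1.** *If $\mathbb E|Y_0|^2\le R^2$, then for every schedule*

$$\mathbb E|Y_t|^2\le R^2+6dt . \tag{B.1}$$

*If the initial law is also regular, then $\mathcal I(t)\le7(R^2+dt)/t^2$.*

*Proof.* For $\xi\sim q_{2a,y}$, integration by parts gives

$$\mathbb E\Big\langle\xi,\nabla U(\xi)+\frac{\xi-y}{2a}\Big\rangle=d . \tag{B.2}$$

Since $\langle\xi,\nabla U(\xi)\rangle\ge0$, we obtain

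$$\langle y,b_a(y)\rangle=\frac{\mathbb E|y-\xi|^2+\mathbb E\langle\xi,y-\xi\rangle}{2a}\ge-d .$$

Itô's formula and $0\le c\le2$ now give (B.1).

Let $P_{r,s}$ be the transition operators of $Y$. We use the standard logarithmic Harnack argument; see [23]. By (A.5), $|\nabla P_{0,r}F|\le P_{0,r}|\nabla F|$. For $x_r=x'+r(x-x')/s$ and $F_r=\log P_{r,s}\rho_s$,

$$\frac d{dr}P_{0,r}F_r(x_r)\le P_{0,r}\Big(-|\nabla F_r|^2+\frac{|x-x'|}s|\nabla F_r|\Big)(x_r)\le\frac{|x-x'|^2}{4s^2}.$$

Integrate in $r$, and then over independent $x\sim\mu$ and $x'\sim\nu$. Since $\int P_{0,s}\rho_s\,d\pi=\int\rho_s\,d\pi_{a(s)}=1$, the variational inequality for entropy gives

$$h(s)\le\mathrm{KL}(\nu|\pi)+\frac{\mathbb E|x-x'|^2}{4s}.$$

Fix $t$, and put $z(a)=\int e^{-|x|^2/4t}\,d\pi_a$. Choose $\nu=q_{2t,0}$. It satisfies $\mathrm{KL}(\nu|\pi)\le-\log z(0)$, and its second moment is at most $2dt$ by (B.2). Thus

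$$h(t/2)\le-\log z(0)+R^2/t+2d .$$

The variational inequality also gives

$$h(t)\ge-\log z(a(t))-\frac{\mathbb E|Y_t|^2}{4t}.$$

Now $z(a)=(4\varpi t)^{d/2}\pi_{a+t}(0)$. This is non-increasing in $a$, because $\pi$ is non-increasing along rays from $0$. Since $\mathcal I$ is non-increasing,

$$\frac t2\,\mathcal I(t)\le h(t/2)-h(t)\le\frac{5R^2}{4t}+\frac{7d}2 .\qquad∎$$

The mesh of Theorem 3.3 satisfies

$$t_1\le\frac{\eta^2T}{(1+LT)^2},\qquad\log(T/t_1)\le C\ell .$$

Let $\tilde\alpha$ be the sawtooth with its first tooth removed, and let $\tilde Y$ be the corresponding solution of (3.1).

The function $t(u)=T/\cosh^2u$ satisfies $|t'(u)|=2t\tanh u$, where $\tanh u=\sqrt{1-t/T}$. Integrating from a time $t\ge t_1$ to the next mesh point gives

$$\tilde\alpha(t)\le2\eta e^{2\eta}\,t\sqrt{1-t/T}.$$

For regular initial laws with second moment at most $R^2$, Lemma B.1 gives

$$\int_{t_1}^Tt^2(-\dot{\mathcal I})\,dt\le t_1^2\mathcal I(t_1)+2\int_{t_1}^Tt\,\mathcal I\,dt\le C\ell\Lambda^2 .$$

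Hence $\mathcal A\le C\eta^2\ell\Lambda^2$, $\mathcal B\le C\eta^2\ell\Lambda^2/T$ and $\max\tilde\alpha\le C\eta T$. The bound on $\mathcal A$ also holds for every shorter horizon $t_k$. Proposition A.3 proves the three assertions for $\tilde Y$.

They extend to the point mass. It is a $W_2$ limit of regular laws, and the flows are non-expansive in the initial point.

It remains to restore the first tooth. By (A.1) and (B.2), $|b_a(y)|\le L(|y|+\sqrt{2ad})$. By (B.1), the drifts of $Y$ and $\tilde Y$ on $[0,t_1]$ therefore have $L^2$ norm at most $CL\Lambda$. Consequently

$$\|Y_{t_1}-\tilde Y_{t_1}\|_2\le CLt_1\Lambda\le C\eta\Lambda .$$

Compare each process with the driftless one by Girsanov's theorem and Pinsker's inequality. Their total variation distance at $t_1$ is then at most $CL\Lambda\sqrt{t_1}\le C\eta\Lambda/\sqrt T$. After $t_1$ they solve the same equation with a monotone drift, so neither discrepancy increases. ∎

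### B.3 Proof of Theorem 3.4

The approximation in B.1 applies with the Moreau–Yosida envelope taken only of $U^{\rm c}$, and with both terms mollified. We may thus assume that $U$ is smooth, has bounded derivatives of order at least two, grows at least linearly, and satisfies $\nabla^2U\succeq-\beta\mathbb I_d$.

Since $2a\beta\le\delta\beta\le1/2$, the law $q_{2a,y}$ is uniformly log-concave, with covariance at most $2a(1-2a\beta)^{-1}\mathbb I_d$. The regularity statements and identities of Appendix A remain valid, and (A.1) gives $H\succeq-2\beta\mathbb I_d$. The matrix absolute value of $H$ therefore satisfies

$$|H|\preceq H+4\beta\mathbb I_d,\qquad H^2\preceq|H|/(2a).$$

Put $\omega(t)=e^{-16\beta t}$. As $c,\hat c\le2$, the three dissipation inequalities become

$$\begin{aligned}\frac d{dt}\big[\omega(T-t)JJ^\top\big]&\succeq2c\,\omega(T-t)\,J|H|J^\top,\\ -\frac d{dt}\big[\omega(t)\mathcal I\big]&\ge2\hat c\,\omega(t)\,\mathbb E\langle v,|H|v\rangle,\\ \frac d{dt}\big[\omega(T-t)\mathcal G\big]&\ge2c\,\omega(T-t)\,\mathbb E\langle w,|H|w\rangle .\end{aligned}$$

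In Appendix A, use $\langle w,Hv\rangle^2\le\langle w,|H|w\rangle\langle v,|H|v\rangle$ and $\omega(t)\omega(T-t)=e^{-16\beta T}$. For $\alpha(T)=0$, this gives Proposition A.3 with an extra factor $e^{8\beta T}$, and with $\omega\mathcal I$ in place of $\mathcal I$ in $\mathcal A$ and $\mathcal B$.

The function $\omega\mathcal I$ is non-increasing, starts at $\mathcal I(\mu|\pi)$, and has integral at most $\mathrm{KL}(\mu|\pi)$. These are the only properties of it used in B.1. ∎

## Appendix C. Number of evaluations

We prove Theorem 3.5 using two known samplers. In both, the target is proportional to $e^{-V}$, where $V$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. The required total variation accuracy is $\zeta<1/4$.

- **(S1)** [17, Theorem 2]; see also [18]. Suppose that the initial law satisfies $\log(1+\chi^2)\le\Delta$, where $\Delta\ge1$. Then $C\sqrt\kappa\,d^{1/4}(\Delta+\log(d\kappa/\zeta))^3$ evaluations suffice in expectation.
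- **(S2)** [24]. Given the minimiser of $V$, rounding followed by hit-and-run needs a number of evaluations polynomial in $d$ and $\log(\kappa/\zeta)$.

After rescaling, $q_{\delta_k,y}$ has this form with $\kappa=1+L\delta_k$.

**Part (a).** Use the Chebyshev mesh with $N=\lceil1/\varepsilon\rceil$. Since $\mathrm{KL}(\mu|\pi)\le\log2$, Theorem 3.1 gives error at most $\varepsilon$. Implement step 2 by (S1), started from the current state.

In the exact chain, $r=dQ_{k-1}/d\pi$ satisfies $\int r^2d\pi\le2$, because the steps preserve $\pi$. Write $q=q_{\delta_k,y}$. Given $y_k=y$, the current state has density $r/\int r\,dq$ relative to $q$. Let $\chi_y^2$ be the corresponding divergence. The law of $y_k$ has density $\int r\,dq$ relative to $\pi_{\delta_k/2}$, so

$$\mathbb E\sqrt{1+\chi^2_{y_k}}=\int\Big(\int r^2dq\Big)^{1/2}\pi_{\delta_k/2}(dy)\le\sqrt2 .$$

Except with probability $\zeta$, (S1) therefore applies with $\Delta=\log(2/\zeta^2)$. Each step adds at most $2\zeta$ to the error in the marginal law. Summing the costs by (3.2) gives (a).

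**Parts (b) and (c).** Use Theorem 3.3 with $\eta$ equal to $\varepsilon/\sqrt D$ divided by a sufficiently large logarithmic factor. The error is then at most $\varepsilon$, and $N=\widetilde O(\sqrt D/\varepsilon)$.

At each step, Nesterov's method [25], started at $y_k$, finds a point where $|\nabla V|\le\zeta$. Its expected cost is $\widetilde O(\sqrt\kappa)$. This follows from Jensen's inequality, (B.1) and the bound $\log(T/\delta_k)\le C\ell$. Subtract the linear term that makes this point the exact minimiser, and translate it to $0$. By the log-Sobolev and Pinsker inequalities, the subtraction changes the target by at most $\zeta$ in total variation. Applying (S2) gives (c).

For (b), we use the standard Gaussian cooling construction; compare [26]. Let

$$\nu_r\propto\exp\big(-V(x)-(r-1)|x|^2/2\big),\qquad r\ge1 .$$

Each $\nu_r$ has condition number at most $\kappa$. At $r_0=\kappa d$, the Gaussian $\mathcal N(0,\mathbb I_d/(r_0+\kappa-1))$ has density at most $\sqrt e$ relative to $\nu_{r_0}$.

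Let $\Psi(r)$ be the logarithm of the normalising constant of $\nu_r$. The Poincaré inequality gives

$$\Psi''(r)=\operatorname{Var}_{\nu_r}(|x|^2/2)\le\frac{\mathbb E_{\nu_r}|x|^2}r\le\frac d{r^2}.$$

For $0\le s\le r/\sqrt d$, it follows that

$$\log\big(1+\chi^2(\nu_{r+s}|\nu_r)\big)=\Psi(r+2s)-2\Psi(r+s)+\Psi(r)\le1 .$$

Thus $\widetilde O(\sqrt d)$ applications of (S1) lead from $r_0$ to $1$, at total cost $\widetilde O(\sqrt\kappa\,d^{3/4})$. Summing by (3.2) gives (b).

**Inexact inputs.** Each procedure makes a predetermined number $n$ of subroutine calls. The input of call $j$ is within total variation $Cn\zeta$ of an input for which the expected cost is at most the bound $B_j$ used above.

Take $\zeta=c_0\varepsilon/n^2$ with $c_0$ small, and stop the whole procedure if call $j$ reaches $nB_j/\varepsilon$ evaluations. The truncated cost of that call has mean at most $2B_j$. By Markov's inequality, the total probability of stopping is at most $2\varepsilon$. The expected cost is therefore at most $2\sum_jB_j$, and the total error is at most $C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

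## References

1. M. Pereyra, Proximal Markov chain Monte Carlo algorithms, *Stat. Comput.* 26 (2016).
2. A. Durmus, É. Moulines, M. Pereyra, Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau, *SIAM J. Imaging Sci.* 11 (2018).
3. L. Vargas, M. Pereyra, K. C. Zygalakis, Accelerating proximal Markov chain Monte Carlo by using an explicit stabilised method, arXiv:1908.08845.
4. A. Abdulle, I. Almuslimani, G. Vilmart, Optimal explicit stabilized integrator of weak order one for stiff and ergodic stochastic differential equations, arXiv:1708.08145.
5. J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, *SIAM J. Numer. Anal.* 33 (1996).
6. M. Fixman, Classical statistical mechanics of constraints: a theorem and application to polymers, *Proc. Natl. Acad. Sci. USA* 71 (1974).
7. T. Li, A. Abdulle, W. E, Effectiveness of implicit methods for stiff stochastic differential equations, *Commun. Comput. Phys.* 3 (2008).
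8. M. K. Titsias, O. Papaspiliopoulos, Auxiliary gradient-based sampling algorithms, *J. R. Stat. Soc. B* 80 (2018).
9. Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, *COLT* (2021).
10. Y. Chen, S. Chewi, A. Salim, A. Wibisono, Improved analysis for a proximal algorithm for sampling, arXiv:2202.06386.
11. E. Cépa, Équations différentielles stochastiques multivoques, *Séminaire de Probabilités XXIX* (1995).
12. T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna, K. C. Zygalakis, Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling, arXiv:2308.09460.
13. M. Eisenmann, M. Kovács, R. Kruse, S. Larsson, Error estimates of the backward Euler–Maruyama method for multi-valued stochastic differential equations, arXiv:1906.11538.
14. J. Lehec, The Langevin Monte Carlo algorithm in the non-smooth log-concave case, arXiv:2101.10695.
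15. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser (2008).
16. A. Wibisono, Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality, *COLT* (2025).
17. B. Yuan, W. Guo, Y. Chen, Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond, arXiv:2610.16248.
18. F. Chen, S. Chewi, J. Lu, M. S. Zhang, Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler, arXiv:2609.06905.
19. T. Karras, M. Aittala, T. Aila, S. Laine, Elucidating the design space of diffusion-based generative models, *NeurIPS* (2022).
20. T. J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988).
21. L. E. Payne, H. F. Weinberger, An optimal Poincaré inequality for convex domains, *Arch. Ration. Mech. Anal.* 5 (1960).
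22. U. G. Haussmann, É. Pardoux, Time reversal of diffusions, *Ann. Probab.* 14 (1986).
23. S. G. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.* 80 (2001).
24. L. Lovász, S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, *FOCS* (2006).
25. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).
26. B. Cousins, S. Vempala, Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* 47 (2018).
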